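# The Boundary-Mass Floor of a Task Family as a Limit on Shared Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2026) score a frozen representation by the class-balanced mass near the boundary of a linear probe, and show that one feature map can lower this score for a whole family of tasks. We study how far it can be lowered. We allow every measurable Hilbert-valued map with $\mathbb E\|\phi\|^2\le1$ that makes each task linearly separable, and call the least task-averaged score the **floor**.

For smooth families on bounded domains, with densities bounded above and below, the floor is zero exactly when a local rank, which counts the ways the tasks shift and tilt a boundary, never exceeds two. When this rank is constant, we characterize all attainable tube profiles up to rescaling of the width.

We also find sharp constants. For uniformly random homogeneous halfspaces under the uniform law on $S^{d-1}$, the floor is zero for $d=2,3$, and the identity map is exactly optimal for every $d\ge4$. For inputs $\mathcal N(0,\Sigma)$, half-whitening is asymptotically optimal among all nonlinear maps as $\operatorname{tr}\Sigma/\|\Sigma\|\to\infty$. For the oscillatory family of Zhang et al., the floor is zero in dimension three, and their map is optimal within a factor $1+O(d^{-1/2})$ for $d\ge4$.

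## 1 Introduction

A representation designed for one task can empty the region around its decision boundary, since the label itself may be used as a feature. A frozen representation is chosen before the task is known. It must keep examples away from many boundaries at once, and these boundaries cross.

Zhang et al. (2026) measure crowding near a boundary by the *effective boundary complexity*. For a linear probe with signed distance $s$ and smaller class probability $\beta$, it is

$$
\psi=\frac1\beta\,\lim_{t\to0^+}\frac{P(|s(X)|\le t)}{t}. \tag{1}
$$

Their pushforward law shows that a diffeomorphism which stretches all boundary normals of a family lowers $\psi$ throughout the family. They also give an oscillatory family on which one shared map reduces $\psi$ from order $\omega$, the frequency, to order one. Neither result says whether another map would do better.

The pushforward law cannot answer this question. A competing map may be discontinuous and infinite-dimensional, and its probes may be refitted. We prove lower bounds against all such maps at a fixed feature scale. For smooth families, we construct maps with no first-order boundary mass in every case that the lower bound does not cover.

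**Contributions.**

- **A criterion for removable boundary mass.** For smooth families on bounded domains with densities bounded above and below, the floor vanishes if and only if the *jet rank* is at most two (Theorem 1). At constant rank, we determine how fast tube mass can decay (Theorem 2).
- **Optimal representations for random halfspaces.** On the uniform sphere with $d\ge4$, no map beats the identity on average over tasks, either in boundary mass or in any nonnegative convex nonincreasing margin loss (Theorem 3). For Gaussian inputs of large effective rank, we find the floor and a linear map that asymptotically attains it (Theorem 4).
- **The limit of the oscillatory construction.** The map of Zhang et al. can be improved to zero boundary mass when $d=3$. For $d\ge4$ it can be improved by at most a factor $1+O(d^{-1/2})$ (Theorem 5).

## 2 The Boundary-Mass Floor

A task family consists of an input law $P$ on $\mathcal X$, a task law $\Pi$ on $\Theta$, and labels $y_\theta(x)\in\{\pm1\}$. We assume that $\beta_\theta=\min_\pm P(y_\theta=\pm1)$ is positive.

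**Definition 1 (Floor).** A *representation* is a measurable map $\phi$ from $\mathcal X$ to a separable real Hilbert space, with energy $\mathbb E\|\phi(X)\|^2\le1$. Its *scores* are

$$
s_\theta(x)=\langle u_\theta,\phi(x)\rangle+b_\theta,\qquad \|u_\theta\|\le1,
$$

where the probes $(u_\theta,b_\theta)$ are measurable in $\theta$. The representation and probes are *valid* if $y_\theta s_\theta\ge0$ almost surely. Put

$$
B_\theta(t)=P(|s_\theta|\le t),\qquad
\mu_\theta=\limsup_{t\to0^+}\frac{B_\theta(t)}t,\qquad
\psi_\theta=\frac{\mu_\theta}{\beta_\theta}.
$$

The *floor* $\psi^*$ is the infimum of $\mathbb E_\Pi\psi_\theta$ over valid choices.

Rescaling a probe to $\|u_\theta\|=1$ can only lower $\psi_\theta$. The score is then a signed distance, and $\psi_\theta$ agrees with (1) whenever that limit exists.

Some constraint on scale is necessary, because multiplying all features by $c$ divides $\psi$ by $c$. Zhang et al. impose unit determinant when optimizing linear maps. We use energy, which applies to nonlinear maps of any dimension. Standardized features in $\mathbb R^m$ have energy $m$, so their mean complexity is at least $\psi^*/\sqrt m$.

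Our lower bounds start from the fact that a score with little mass near zero must be large, on average, on any thin strip.

**Lemma 1 (Strip test).** Let $S\ge0$ and $\mu=\limsup_{t\to0^+}P(S\le t)/t$. Let $E_h$ be events with $P(E_h)\to0$ and $\liminf_{h\to0^+}P(E_h)/h\ge m>0$. Then

$$
\liminf_{h\to0^+}h^{-2}\,\mathbb E[S\mathbf 1_{E_h}]\ge \frac{m^2}{2\mu},
$$

with the conventions $1/0=\infty$ and $1/\infty=0$.

*Proof.* We have $\mathbb E[S\mathbf 1_{E_h}]\ge\int_0^\infty(P(E_h)-P(S\le t))_+\,dt$. If $\mu'>\mu$, then $P(S\le t)\le\mu't$ for small $t$. The integral is therefore at least $P(E_h)^2/(2\mu')$ for small $h$. ∎

## 3 Related Work

**Limits of embeddings.** Ben-David et al. (2002), Forster (2002), and Linial et al. (2007) bound the best margin with which a finite class embeds into halfspaces. Forster et al. (2003) find the inverse-logarithmic margin of thresholds. Kamath et al. (2020) treat approximate embeddings, and Bangachev et al. (2026) obtain asymptotically sharp margins for sparse retrieval.

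We borrow the factorization norm and the method of testing scores against a reweighted sign kernel. The quantity here is different, since it concerns the slope of the margin distribution at zero. An average-margin bound such as Forster's does not control this slope: it holds on $S^2$, where the floor is zero.

**Kernels for halfspaces.** The closest learning-theoretic work is Daniely et al. (2014). They use symmetrization and spherical harmonics to bound, up to logarithmic factors, the approximation ratio of efficient kernel methods on a specially constructed noisy distribution. Theorem 3 uses the same harmonic decomposition to obtain an exact optimum under the uniform law and the dimension at which it first holds. The square-root reweighting in Theorem 4 is familiar from linear multi-task feature learning (Argyriou et al., 2008). Our contribution there is the lower bound against nonlinear maps.

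**Curvature of sign patterns.** Parcet et al. (2023) show that a smooth transverse sign pattern is locally a bounded Schur multiplier on $S_p$, $1<p<\infty$, $p\ne2$, exactly when it is locally a threshold pattern. This is our rank-one case. For boundary mass, the transition occurs between ranks two and three.

Lafforgue's (2008) Hölder-$\frac12$ estimate for averages on $S^2$ is an antecedent of our rank-two lower bound. Lemma 2 has a translation-invariant antecedent in Hedstrom (1967). The standard oscillatory-integral estimates we use are stated in Appendix A.

## 4 Removable Boundary Mass

### 4.1 Rank criterion

We call a family *smooth* if the following conditions hold.

- $\Theta$ and $\mathcal X$ are relatively compact open subsets of smooth Riemannian manifolds, and $\partial\mathcal X$ lies in finitely many smooth hypersurfaces. Spheres, tori, balls, and cubes all qualify.
- $\Pi$ and $P$ have densities bounded above and below by positive constants.
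- $y_\theta(x)=\operatorname{sgn}F(\theta,x)$, where $F$ is $C^\infty$ on a neighborhood of $\overline\Theta\times\overline{\mathcal X}$ and $\nabla_xF\ne0$ on $\mathcal Z=\{F=0\}$.

Near a point of $\mathcal Z$, choose coordinates $x=(x_1,x')$ in which the positive class is $\{x_1\ge G(\theta,x')\}$.

**Definition 2 (Jet rank).** The *jet rank* at this point is the rank of the Jacobian $\partial_\theta(G,\nabla_{x'}G)$. Let $J$ be its maximum on $\mathcal Z\cap(\Theta\times\mathcal X)$.

The rank counts the independent ways in which changing the task can shift or tilt the boundary at the point. It equals the rank of the map that sends a task direction $v$ to the value and tangential gradient of $\partial_vF$ along the boundary. It is therefore independent of coordinates.

**Theorem 1 (Rank criterion).** Consider a smooth family.

1. If $J\le2$, one valid representation has $\psi_\theta=0$ for almost every task.
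2. If $J\ge3$, there are a nonempty open set $\Theta_0\subset\Theta$ and a constant $C$ such that every valid representation satisfies $\int_{\Theta_0}\psi_\theta^{-2}\,d\Pi\le C$.

In particular, $\psi^*=0$ if and only if $J\le2$.

Every smooth family of planar tasks therefore has floor zero, however many parameters it has. The same holds for every smooth two-parameter family, in any input dimension. Affine halfspaces and translated balls in $\mathbb R^n$ have rank $n$, so their floor is positive exactly when $n\ge3$.

Dimension counting alone does not decide the question. Translates of the cone $\{x_1\ge\|x'\|\}\subset\mathbb R^3$ have three parameters but rank two away from the tip.

**Geometric interpretation.** At constant rank $J$, a score component of unit height that varies across all boundaries at scale $1/\lambda$ costs feature norm of order $\lambda^{(J-1)/2}$. It contributes slope $\lambda$. For $J\le2$, finer components buy arbitrarily large slope per unit of norm. For $J\ge3$ they do not. Appendices B and C give the proofs.

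### 4.2 Attainable tube profiles

Call a nondecreasing function $T:(0,1]\to(0,1]$ *attainable* if some valid representation and some $c>0$ satisfy $B_\theta(ct)\le T(t)$ for all $t\in(0,1]$ and almost every $\theta$.

**Theorem 2 (Profile tests).** Suppose a smooth family has constant jet rank $J\ge1$ on $\mathcal Z$. Then $T$ is attainable if and only if

$$
\begin{cases}
\displaystyle\int_0^1\log\frac1{T(t)}\,dt<\infty, & J=1,\\[2mm]
\displaystyle\int_0^1\frac{dt}{\sqrt{T(t)}}<\infty, & J=2,\\[2mm]
\displaystyle\inf_{0<t\le1}T(t)/t>0, & J\ge3.
\end{cases}
$$

For half-planes, a profile equal to $t^2\log^{2+\varepsilon}(1/t)$ near zero is attainable for every $\varepsilon>0$, but not for $\varepsilon=0$. From rank three onward, the linear rate in (1) cannot be improved.

## 5 Sharp Constants

### 5.1 Halfspaces on the sphere

Let $V$ and $w$ be independent and uniform on $S^{d-1}$, and let $y_w=\operatorname{sgn}(w\cdot V)$. The representation may depend on any input $X$ of which $V$ is a function. Write $p_d$ for the density of $w\cdot V$. The identity map $\phi=V$ gives every task the complexity

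$$
\psi_d=4p_d(0)=\frac{4\,\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}=(1+O(1/d))\,2\sqrt{2d/\pi}.
$$

**Theorem 3 (Exact floor on the sphere).** For $d\in\{2,3\}$, $\psi^*=0$. For $d\ge4$, $\psi^*=\psi_d$, and the following stronger statements hold.

1. Let $e\in[0,1]$ be the energy of the projection of $\phi$ onto linear functions of $V$. Every valid representation satisfies
$$
\mathbb E_w\Big(\frac{\psi_d}{\psi_w}\Big)^2\le e+\Big(\frac3{d-1}\Big)^2(1-e).
$$
2. For all representations and probes, valid or not, and every convex nonincreasing $\ell:\mathbb R\to[0,\infty)$,
$$
\mathbb E\,\ell(y_ws_w)\ge\mathbb E\,\ell(|w\cdot V|).
$$

For $d\ge4$, a shared map can thus improve at most a fraction $\kappa^{-2}$ of the tasks by a factor $\kappa$. For $d\ge5$, every optimal map is linear. Part 2 covers hinge and logistic losses at every scale, so the obstruction persists at finite width and for probes that make errors.

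### 5.2 Anisotropic Gaussian inputs

**Theorem 4 (Half-whitening).** Let $X\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, and let $y_w=\operatorname{sgn}(w\cdot X)$ with $w$ uniform on $S^{d-1}$. Suppose $\eta=(\|\Sigma\|/\operatorname{tr}\Sigma)^{1/2}\le1/5$. Then $\psi^*$ and the mean complexity of

$$
\phi(x)=\Sigma^{-1/4}x\big/\sqrt{\operatorname{tr}\Sigma^{1/2}}
$$

both lie within a factor $1+C\eta$ of

$$
2\sqrt{\frac2\pi}\;\frac{\operatorname{tr}\Sigma^{1/2}}{\sqrt{\operatorname{tr}\Sigma}},
$$

where $C$ is an absolute constant.

Full whitening at unit energy gives $2\sqrt{2d/\pi}$, which can be much larger. For eigenvalues $(j+100)^{-2}$, $1\le j\le d$, with $d\ge100$, the floor is $\Theta(\log d)$.

### 5.3 Oscillatory features

Zhang et al. consider $X\sim\mathcal N(0,I_d)$, the map $T_\omega(x)=(\sin\omega x_i)_{i\le d}$, and the tasks $\operatorname{sgn}(w\cdot T_\omega(x))$, for $d\ge3$. Take $w$ uniform on the sphere. Let $\psi^{\rm osc}$ be the mean complexity of $T_\omega$ after rescaling it to unit energy.

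**Theorem 5 (Limit of the oscillatory construction).** Let $\omega\ge1$. If $d=3$, then $\psi^*=0$. If $d\ge4$, then

$$
\psi^*\le\psi^{\rm osc}\le(1+Cd^{-1/2})\,\psi^*
$$

for an absolute constant $C$. As $d\to\infty$, both quantities equal $(1+O(d^{-1/2}))\,2\sqrt{2d/\pi}$, uniformly in $\omega$.

## 6 Conclusion

For smooth task families, one local rank decides whether a shared representation can remove first-order boundary mass. In the spherical, Gaussian, and oscillatory models, under the dimension conditions above, simple explicit maps are optimal or asymptotically optimal.

These results concern linear heads at fixed feature energy. They limit the diagnostic itself and are not lower bounds on the label complexity of arbitrary learners. The lower bounds assume exact separation, except for Theorem 3(2). The zero-mass constructions are infinite-dimensional, and we make no efficiency claim for them.

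# Appendix

## A Standard Estimates

Phases are real and smooth, and cutoffs $\chi$ are smooth and compactly supported. An $L^2$ operator bound extends to Hilbert-valued functions by applying it to each coordinate.

**(F1) Oscillatory operators** (Hörmander; see Stein, 1993, IX.1.1). If $\det\Phi_{\alpha a}\ne0$ on $\operatorname{supp}\chi\subset\mathbb R^R\times\mathbb R^R$, the operator with kernel $e^{i\lambda\Phi(\alpha,a)}\chi(\alpha,a)$ has $L^2$ norm $O(\lambda^{-R/2})$.

**(F2) Stationary phase with parameters** (Sogge, 1993, §1.1). Suppose $\Phi(0,\cdot)$ has a nondegenerate critical point at $0\in\mathbb R^n$. Let $\chi$ have sufficiently small support and equal one near $0$. For $p$ near $0$, let $v(p)$ be the nearby critical point of $\Phi(p,\cdot)$. Then

$$
\lambda^{n/2}\int e^{i\lambda\Phi(p,v)}\chi(v)\,dv=c_\lambda(p)\,e^{i\lambda\Phi(p,v(p))}.
$$

Each $p$-derivative of $c_\lambda$ is bounded uniformly in $\lambda\ge1$, and $|c_\lambda|$ is bounded below for large $\lambda$.

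**(F3) Smoothing by curved averages** (Hörmander, 1971; Stein and Shakarchi, 2011, Ch. 8, §7). Let $\varrho(z,\alpha)$ be smooth on $\mathbb R^R\times\mathbb R^R$, with

$$
\det\begin{pmatrix}0&\varrho_\alpha\\ \varrho_z&\varrho_{z\alpha}\end{pmatrix}\ne0\quad\text{on }\{\varrho=0\}\cap\operatorname{supp}\chi .
$$

Then $f\mapsto\int\delta(\varrho)\chi f(\alpha)\,d\alpha$ is bounded from $L^2$ to $H^{(R-1)/2}$. The bound is locally uniform when $\varrho$ and $\chi$ depend smoothly on parameters. For $R=1$ this is a change of variables.

## B Lower Bounds in Theorems 1 and 2

Let $R\in\{1,2,3\}$, and suppose the jet rank is at least $R$ at a point of $\mathcal Z\cap(\Theta\times\mathcal X)$.

**Step 1: A nondegenerate slice.** The rank condition is open, and $\nabla_\theta G$ cannot vanish identically on an open set of positive rank. We may therefore assume $\nabla_\theta G\ne0$. Some nonzero $R\times R$ minor then involves $G$ itself. So we can split $\theta=(\alpha,\zeta)$ and $x'=(a,b)$, with $\alpha\in\mathbb R^R$ and $a\in\mathbb R^{R-1}$, such that

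$$
\det\partial_\alpha(G,\nabla_aG)\ne0.
$$

Up to sign, this is the determinant in (F3) for $\varrho=x_1-G$ and $z=(x_1,a)$.

Choose $0\le\chi(\theta,x')\le1$ with small support and equal to one on a box $\Theta_0\times V_0$. Set

$$
\mathcal Af(x)=\int\delta(x_1-G(\theta,x'))\,\chi(\theta,x')f(\theta)\,d\theta .
$$

Apply (F3) for fixed $(\zeta,b)$ and integrate over these bounded parameters. With the Fourier transform taken in $x_1$,

$$
\iint(1+|\xi|)^{R-1}\|\widehat{\mathcal Af}(\xi,x')\|^2\,d\xi\,dx'\le C\|f\|_{L^2}^2. \tag{2}
$$

**Step 2: The increment across the boundary.** Fix a valid representation. Restrict $\phi$ to the chart and extend it by zero, so that $\|\phi\|_{L^2(dx)}\le C$. For a weight $0\le g\in L^2$ and $0<\rho\le\rho_0$, with $\rho_0$ small, define

$$
D(\rho)=\iint\chi\, g(\theta)\,\big[s_\theta(G+\rho,x')-s_\theta(G-\rho,x')\big]\,d\theta\,dx'.
$$

By validity, the bracket equals $|s_\theta(G+\rho,x')|+|s_\theta(G-\rho,x')|$ almost everywhere. The intercept cancels, so

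$$
D(\rho)=\int\big\langle\mathcal A(gu)(x),\ \phi(x+\rho e_1)-\phi(x-\rho e_1)\big\rangle\,dx .
$$

Plancherel's theorem, Cauchy–Schwarz, and (2) give a function $k$ with

$$
D(\rho)=\int\sin(\rho\xi)\,k(\xi)\,d\xi,\qquad\int(1+|\xi|)^{(R-1)/2}|k(\xi)|\,d\xi\le C\|g\|_{L^2}. \tag{3}
$$

**Step 3: Rank at least three.** For $R=3$, (3) gives $D(\rho)\le C\rho\|g\|_{L^2}$. Let $E_{\theta,h}=\{x'\in V_0,\ |x_1-G|\le h\}$, whose probability lies between $c_0h$ and $Ch$. Integrate over $\rho\le h$ and take the supremum over $g$:

$$
\int_{\Theta_0}\big(\mathbb E[|s_\theta|\mathbf 1_{E_{\theta,h}}]\big)^2d\theta\le Ch^4. \tag{4}
$$

Lemma 1 and Fatou's lemma give $\int_{\Theta_0}\mu_\theta^{-2}\,d\theta\le C$. Since $\psi_\theta\ge2\mu_\theta$, this proves Theorem 1(2). Hölder's inequality then gives $\Pi(\Theta_0)^3\le C(\mathbb E\psi_\theta)^2$, so $\psi^*>0$.

If $T$ is attainable with constant $c$, then $\mathbb E[|s_\theta|\mathbf 1_{E_{\theta,h}}]\ge ct\,(c_0h-T(t))$. By (4),

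$$
T(t)\ge c_0h-Ch^2/(ct).
$$

Taking $h$ to be a small multiple of $t$ gives $\inf T(t)/t>0$.

**Step 4: Ranks one and two.** Take $g=1$ on the chart, and put $\nu(\rho)=\rho^{-(R+1)/2}$. For $R\in\{1,2\}$,

$$
\Big|\int_\varepsilon^{\rho_0}\sin(\rho\xi)\,\nu(\rho)\,d\rho\Big|\le C|\xi|^{(R-1)/2}
$$

uniformly in $\varepsilon$. By (3) and monotone convergence, $\int_0^{\rho_0}D\nu<\infty$. Hence, for almost every $\theta\in\Theta_0$,

$$
\int_{V_0}\int_0^{\rho_0}|s_\theta(G+\rho,x')|\,\nu(\rho)\,d\rho\,dx'<\infty. \tag{5}
$$

Suppose the representation attains $T$. Within the domain of (5), the set $\{|s_\theta|\le ct\}$ has Lebesgue measure at most $CT(t)$. Since $\nu$ decreases, its complement has $\nu$-weighted measure at least

$$
|V_0|\int_{\min(C'T(t),\rho_0)}^{\rho_0}\nu(\rho)\,d\rho.
$$

By (5) and the layer-cake formula, this expression is integrable in $t$. This gives the two integral conditions of Theorem 2. ∎

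## C Constructions in Theorems 1 and 2

### C.1 Factorization norms

For a kernel $k(\theta,x)$, take infima over measurable Hilbert-space factorizations $k=\langle u(\theta),v(x)\rangle$:

$$
\|k\|_\gamma=\inf\ \sup\|u\|\,\sup\|v\|,\qquad
\|k\|_*=\inf\ \sup\|u\|\,\|v\|_{L^2(dx)}.
$$

In the second norm, a null set of inputs may be ignored. Complex factorizations are allowed, since their real and imaginary parts are real factorizations with the same bounds. A real kernel with the sign of $F$ and finite $\|\cdot\|_*$ is a positive multiple of a valid score.

We use four elementary properties.

- Both norms are countably subadditive, by direct sums.
- Neither increases under restriction to a product set followed by extension by zero.
- The norm $\|\cdot\|_\gamma$ is submultiplicative, by tensor products. On bounded domains it controls $\|\cdot\|_*$.
- On a product of boxes, $\|k\|_\gamma$ is controlled by finitely many derivatives of $k$ on a slightly larger product. To see this, apply a cutoff and expand in a Fourier series.

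**Lemma 2 (Constant-rank phases).** If $\Psi_{\theta z}$ has constant rank $R\ge1$ near a point, then on some product neighborhood $\|e^{i\lambda\Psi}\|_\gamma\le C\lambda^{R/2}$ for all $\lambda\ge1$.

*Proof.* Place the point at the origin. Split $\theta=(\alpha,\zeta)$ and $z=(a,b)$ so that the $R\times R$ block $\Psi_{\alpha a}$ is invertible.

**Step 1: A common differential equation.** For fixed $z$, the pair $(\Psi_a,\zeta)$ is a coordinate system in $\theta$. Because the rank is $R$, $\Psi_b$ does not depend on $\zeta$ in these coordinates. Thus $\Psi_b=H(z,\Psi_a)$ for a smooth $H$.

**Step 2: An auxiliary phase.** For $\theta'=(\alpha',0)$ and $z'=(a',0)$, put

$$
\Phi=\Psi(\theta,z')-\Psi(\theta',z')+\Psi(\theta',z).
$$

At $(\theta,z)=0$, this has a nondegenerate critical point at $(\alpha',a')=0$, with quadratic part $-\alpha'^{\top}\Psi_{\alpha a}a'$. For small $(\theta,z)$, the nearby critical point satisfies

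$$
\Psi_a(\theta,z')=\Psi_a(\theta',z'),\qquad\Psi_\alpha(\theta',z)=\Psi_\alpha(\theta',z'). \tag{6}
$$

**Step 3: The critical value is $\Psi(\theta,z)$.** By Step 1, each function $f_\vartheta(t,q)=\Psi(\vartheta;q,tb)$ solves

$$
\partial_tf=\mathsf h(t,q,\nabla_qf),\qquad \mathsf h(t,q,p)=b\cdot H((q,tb),p).
$$

The characteristics of this equation satisfy $\dot q=-\mathsf h_p$ and $\dot p=\mathsf h_q$, with $p=\nabla_qf$ and $\frac d{dt}f=\mathsf h-p\cdot\mathsf h_p$. They stay in the chart for $0\le t\le1$ when $b$ is small.

By the first equation in (6), $f_\theta$ and $f_{\theta'}$ share the characteristic with $q(0)=a'$. Their difference is therefore constant along it. Differentiating the equation for $f_\vartheta$ in $\alpha$ shows that $\partial_\alpha f_{\theta'}$ is also constant along it. By the second equation in (6),

$$
\Psi_\alpha(\theta';q(1),b)=\Psi_\alpha(\theta';a,b).
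$$

Local invertibility gives $q(1)=a$. Hence $\Psi(\theta,z)-\Psi(\theta',z)=\Psi(\theta,z')-\Psi(\theta',z')$, which is the claim.

**Step 4: Factorization.** By (F2),

$$
c_\lambda(\theta,z)\,e^{i\lambda\Psi(\theta,z)}=\lambda^R\iint e^{i\lambda\Psi(\theta,z')}\Big[e^{-i\lambda\Psi(\theta',z')}\chi(\alpha',a')\Big]e^{i\lambda\Psi(\theta',z)}\,d\alpha'\,da'.
$$

The outer factors are uniformly bounded in $L^2$ on a fixed bounded set. By (F1), the bracket is the kernel of an operator of norm $O(\lambda^{-R/2})$. The right side therefore has $\gamma$-norm $O(\lambda^{R/2})$. For large $\lambda$, $1/c_\lambda$ has bounded derivatives and hence bounded $\gamma$-norm. For bounded $\lambda$, smoothness suffices. ∎

We use the smoothed sign

$$
\sigma(v)=\int_0^1(1-\xi)\frac{\sin\xi v}{\xi}\,d\xi .
$$

It is odd and increasing, with $\sigma'(v)=(1-\cos v)/v^2$ and $\sigma'(0)=\frac12$.

**Lemma 3 (Cost of a step).** Fix a bounded graph chart, $R\in\{1,2\}$, and $\Lambda\ge1$. Suppose that on a box in $(\theta,x')$,

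$$
\|e^{i\lambda\tau G}\|_\gamma\le C_0\lambda^{R/2}\qquad(1\le\lambda\le\Lambda), \tag{7}
$$

as a kernel in $\theta$ and $(\tau,x')$, with $\tau\in[1,2]$. Then, over that box,

$$
\|\sigma(\Lambda(x_1-G))\|_*\le CN_R(\Lambda),\qquad N_1(\Lambda)=1+\log\Lambda,\quad N_2(\Lambda)=\sqrt\Lambda,
$$

where $C$ depends only on $C_0$ and the chart.

*Proof.* Write $\sigma(\Lambda v)=\int_0^\infty(1-\xi/\Lambda)_+\,\xi^{-1}\sin(\xi v)\,d\xi$. The range $\xi\le1$ gives a uniformly smooth kernel.

For dyadic $\lambda\le\Lambda$, factor $e^{-i\lambda\tau G}=\langle u(\theta),v(\tau,x')\rangle$ with $\|u\|\le1$ and $\|v\|\le2C_0\lambda^{R/2}$, taking the inner product linear in its second argument. The range $\xi\in[\lambda,2\lambda]$ contributes the imaginary part of

$$
\Big\langle u(\theta),\int_1^2(1-\lambda\tau/\Lambda)_+\,e^{i\lambda\tau x_1}v(\tau,x')\frac{d\tau}\tau\Big\rangle .
$$

By Plancherel's theorem in $x_1$, the second factor has $L^2$ norm $O(\lambda^{(R-1)/2})$. Summing over $\lambda$ proves the lemma. ∎

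The mixed Hessian of $\tau G$ is $(G_\theta,\tau G_{\theta x'})$, whose rank is the jet rank. Lemma 2 and a finite cover of $[1,2]$ therefore give (7), for all $\Lambda$, near any point where the jet rank is locally constant and equal to $R$.

### C.2 Sufficiency in Theorem 2

For $J\ge3$, use a multiple of $F$. It has finite norm, and $P(|F(\theta,\cdot)|\le t)\le Ct$ uniformly in $\theta$.

For $J\le2$, cover $\mathcal Z\cap(\overline\Theta\times\overline{\mathcal X})$ by finitely many charts on which (7) holds with $R=J$. Let $S_\Lambda$ be $F$ plus the steps of Lemma 3 on these charts, each extended by zero. All summands have the sign of $F$, and $|F|$ is bounded below outside the charts. Thus there are $c_1>0$ and $C\ge1$ such that

$$
\|S_\Lambda\|_*\le CN_J(\Lambda),\qquad P(|S_\Lambda(\theta,\cdot)|\le c_1)\le C/\Lambda\quad\text{for all }\theta .
$$

Put $\Lambda_j=C/T(2^{-j})$ and $s=\sum_{j\ge1}2^{-j}S_{\Lambda_j}$. The integral condition and the monotonicity of $T$ give $\|s\|_*<\infty$. For $2^{-j}\le t\le2^{1-j}$,

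$$
P(|s_\theta|\le c_1t/2)\le P(|S_{\Lambda_j}(\theta,\cdot)|\le c_1)\le T(t).
$$

Rescaling $s$ completes the proof. ∎

### C.3 Proof of Theorem 1(1)

The rank may now vary. Cover $\mathcal Z\cap(\overline\Theta\times\overline{\mathcal X})$ by finitely many graph charts. In each, let

$$
E=\{(\theta,x'):\theta\in\Theta,\ (G(\theta,x'),x')\in\overline{\mathcal X}\}\subset\mathbb R^n.
$$

The gradient of a smooth function vanishes almost everywhere on its zero set. By iteration, the function is *flat* at almost every zero, meaning that all its derivatives vanish there.

**Step 1: Three cases.** Almost every point of $E$ satisfies one of the following.

- (a) The rank is two throughout a neighborhood.
- (b) $G_\theta$ is flat.
- (c) $G_\theta\ne0$, and all $2\times2$ minors of the jet matrix are flat.

Over the open set $\mathcal X$, this follows from lower semicontinuity of rank and the flatness observation. Over a hypersurface $\{\varrho=0\}$ containing part of $\partial\mathcal X$, the function $\varrho(G,x')$ has zero gradient at almost every zero. This means $\varrho_{x_1}G_\theta=0$ and $\varrho_{x_1}G_{x'}+\varrho_{x'}=0$. Since $\nabla\varrho\ne0$, we get $G_\theta=0$, so (b) holds almost everywhere there.

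**Step 2: A local bound.** Fix such a point $(\theta_0,x_0')$. We claim that (7) holds with $R=2$ and $\Lambda=r^{-2n-2}$ on small cubes of side $r$ centered at the point, with $C_0$ independent of $r$. Case (a) follows from Lemma 2.

In the other cases, we first show that

$$
G(\theta,x')=G_0(t(\theta),x')+\varepsilon(\theta,x'), \tag{8}
$$

with $t$ scalar and $\varepsilon$ flat at the point. In case (b), take $G_0=G(\theta_0,x')$.

In case (c), choose coordinates $\theta=(t,\zeta)$ with $t=G(\theta,x_0')$ and $\zeta(\theta_0)=0$. Each ratio $G_{\zeta_j}/G_t$ vanishes on $\{x'=x_0'\}$. Its $x'$-derivatives are minors divided by $G_t^2$, so they are flat. The ratio, and hence $G_\zeta$, is therefore flat. This gives (8) with $G_0=G(t,0,x')$.

After the cube is rescaled to unit size, each derivative of $e^{i\lambda\tau\varepsilon}$ is bounded uniformly for $\lambda\le r^{-2n-2}$. Its $\gamma$-norm is therefore $O(1)$. On an interval $[t_-,t_+]$ containing the values of $t$, we also have

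$$
e^{i\lambda\tau G_0(t,x')}=e^{i\lambda\tau G_0(t_-,x')}+\int_{t_-}^{t_+}\mathbf 1\{v\le t\}\,\partial_ve^{i\lambda\tau G_0(v,x')}\,dv,
$$

which is a factorization of norm $O(\lambda)$. Multiplying the two factors proves the claim.

**Step 3: Adding slope at small cost.** For such a cube $W$, put

$$
k_W=\Lambda^{-1}\sigma(\Lambda(x_1-G))\,\mathbf 1_W,
$$

extended by zero outside the chart. It has the sign of $F$ and slope $\frac12$ across the boundary over $W$. Lemma 3 gives $\|k_W\|_*\le C\Lambda^{-1/2}=Cr|W|$, where $C$ depends on the center.

For each $j\ge1$, Vitali's covering theorem therefore supplies disjoint cubes in the chart that cover almost all of $E$ and satisfy $\|k_W\|_*\le2^{-j}|W|$. Let $s$ be $F$ plus all these kernels, summed over $j$ and over charts. Then $\|s\|_*<\infty$ and $ys\ge|F|$.

Almost every point of $E$ lies in a cube for every $j$. At such a point, $|s|/|x_1-G|\to\infty$ as $x_1\to G$.

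**Step 4: The tube.** For small $t$, the set $\{|s_\theta|\le t\}$ is covered by the charts, and in each it lies in $\{|x_1-G|\le Ct\}$. Its section in $\mathcal X$ over $x'$ thus has length at most $2Ct$.

For almost every $(\theta,x')$ this length is $o(t)$: on $E$ by Step 3, and off $E$ because the section is eventually empty. Dominated convergence gives $B_\theta(t)=o(t)$ for almost every $\theta$. Rescaling $s$ preserves this property. ∎

## D Proof of Theorem 3

For $d\in\{2,3\}$, we have $J\le\dim\Theta\le2$, so Theorem 1 applies. Let $d\ge4$. Inside the operators below, $\phi$ may be replaced by $\mathbb E[\phi\mid V]$, whose energy is no larger.

**Step 1: An operator bound.** For $t>0$, define

$$
O_tf(w)=\tfrac12\big(\mathbb E[f(V)\mid w\cdot V=t]-\mathbb E[f(V)\mid w\cdot V=-t]\big).
$$

By the Funk–Hecke formula, $O_t$ annihilates even spherical harmonics. It multiplies those of odd degree $k$ by the Gegenbauer polynomial $Q_{k,d}(t)$, normalized by $Q_{k,d}(1)=1$. We claim that $\|O_t\|\le t$.

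For $d=4$, $k=2l-1$, and $t=\cos\vartheta$,

$$
|Q_{k,4}(t)|=\frac{|\sin2l\vartheta|}{2l\sin\vartheta}\le\frac{l\,|\sin2\vartheta|}{2l\sin\vartheta}=t .
$$

For $d>4$, generate a uniform pair with inner product $\pm t$ by first choosing a uniform four-dimensional subspace $L$. The case $d=4$ and Cauchy–Schwarz give

$$
|\langle g,O_tf\rangle|\le t\,\mathbb E_L\big[\|g\|_{L^2(S^{d-1}\cap L)}\|f\|_{L^2(S^{d-1}\cap L)}\big]\le t\,\|g\|\,\|f\|.
$$

**Step 2: Convex losses.** Given $w$ and $|w\cdot V|=t$, the mean of $y_ws_w$ is $\langle u_w,O_t\phi(w)\rangle$, because the intercept cancels. By Step 1, its average over $w$ is at most $t$. Jensen's inequality and the monotonicity of $\ell$ prove part 2.

**Step 3: Boundary mass.** Let $K_h=\int_0^h2p_d(t)O_t\,dt$. For valid probes,

$$
\mathbb E[|s_w|\mathbf 1\{|w\cdot V|\le h\}]=\langle u_w,K_h\phi(w)\rangle\le\|K_h\phi(w)\|.
$$

Lemma 1, with $m=2p_d(0)$ and $\psi_w=2\mu_w$, gives

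$$
\liminf_{h\to0}h^{-2}\|K_h\phi(w)\|\ge p_d(0)\,\psi_d/\psi_w.
$$

The eigenvalues of $h^{-2}K_h$ are bounded in modulus by $p_d(0)$ and tend to $p_d(0)Q_{k,d}'(0)$. Let $\phi_k$ be the degree-$k$ component of $\phi$. Fatou's lemma and dominated convergence yield

$$
\mathbb E_w(\psi_d/\psi_w)^2\le\sum_{k\text{ odd}}Q'_{k,d}(0)^2\,\|\phi_k\|^2 .
$$

The standard identities

$$
Q'_{k,d}=\frac{k(k+d-2)}{d-1}Q_{k-1,d+2},\qquad Q_{j+2,d}(0)=-\frac{j+1}{j+d-1}Q_{j,d}(0)
$$

give, for odd $k$,

$$
\left|\frac{Q'_{k+2,d}(0)}{Q'_{k,d}(0)}\right|=\frac{k+2}{k+d-2}\le1.
$$

Since $Q'_{1,d}(0)=1$ and $|Q'_{3,d}(0)|=3/(d-1)$, part 1 follows. Its right side is at most one, so Jensen's inequality gives $\mathbb E\psi_w\ge\psi_d$. The identity map attains this value. ∎

## E Proof of Theorem 4

Rotate and rescale so that $X=Ag$, where $g$ is standard Gaussian, $A=\operatorname{diag}(a_j)$, $\sum a_j^2=1$, and $\max a_j=\eta$. Then $d\ge25$. We may take $w$ standard Gaussian. Put

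$$
F=w^\top Ag,\qquad q=w^\top Aw.
$$

**Step 1: Inverse moments and the upper bound.** If $\sum p_j=1$ and $0\le p_j\le\eta^2$, concavity of the logarithm gives

$$
\prod_j(1+vp_j)\ge(1+v\eta^2)^{1/\eta^2}\qquad(v\ge0). \tag{9}
$$

Consequently,

$$
\mathbb E\Big(\sum_jp_jw_j^2\Big)^{-1}=\int_0^\infty\prod_j(1+2tp_j)^{-1/2}dt\le\frac1{1-2\eta^2}. \tag{10}
$$

This applies to $p_j=a_j^2$. It also applies to $p_j=a_j/\operatorname{tr}A$, because $1\le\eta\operatorname{tr}A$.

Half-whitening with $u_w=A^{1/2}w/\sqrt q$ has score $F/\sqrt{q\operatorname{tr}A}$. Its complexity is

$$
\psi_w=2\sqrt{2/\pi}\,\sqrt{q\operatorname{tr}A}\,/\,\|Aw\|.
$$

By Cauchy–Schwarz and (10), the mean is at most $2\sqrt{2/\pi}\,(1-2\eta^2)^{-1/2}\operatorname{tr}A$.

**Step 2: Reduction to an operator.** Fix a valid representation. Let $\phi^o$ be its odd part as a function of $g$, and let $s_w^o=\langle u_w,\phi^o\rangle$. Then $s^o_w$ has the sign of $F$, and $|s_w^o|$ and $|s_w|$ have the same integral over $\{|F|\le h\}$. Define

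$$
M_\tau f(w)=\mathbb E_g[e^{i\tau F}f],\qquad L_\tau f(w)=\mathbb E_g[e^{i\tau F}(w\cdot g-i\tau q)f].
$$

The function $M_\tau f(w)$ is the Fourier transform of $f$ times the Gaussian density, evaluated at $\tau Aw$. By Plancherel's theorem, $M_\tau\phi^o$ and $M_\tau(g_j\phi^o)$ have Gaussian $L^2$ norm $O_\Sigma((1+|\tau|)^{-d/2})$. For almost every $w$, they are therefore integrable against $(1+|\tau|)\,d\tau$.

For such $w$, the measure $\mathbb E[s^o_w;F\in d\rho]$ has an odd $C^1$ density $\nu$. The measure $\mathbb E[(w\cdot g)s^o_w;F\in d\rho]$ has a continuous density $\tilde\nu$. Thus

$$
\mathbb E[|s_w|;|F|\le h]=\nu'(0)h^2+o(h^2),
$$

and Lemma 1 gives $\nu'(0)\ge2/(\pi\|Aw\|^2\psi_w)$. By Cauchy–Schwarz,

$$
\Big|\int_{-h}^h\tilde\nu\Big|^2\le\mathbb E[|s_w^o|;|F|\le h]\ \mathbb E[(w\cdot g)^2|s_w^o|;|F|\le h]=o(h^2),
$$

so $\tilde\nu(0)=0$. Fourier inversion gives

$$
q\nu'(0)=q\nu'(0)+\tilde\nu(0)=\Big\langle u_w,\frac1{2\pi}\int L_\tau\phi^o(w)\,d\tau\Big\rangle.
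$$

Writing $\|\cdot\|_{\rm odd}$ for the Gaussian $L^2$ operator norm on odd functions, we obtain

$$
\mathbb E\,\frac{2q}{\pi\|Aw\|^2\psi_w}\le\frac1{2\pi}\int\|L_\tau\|_{\rm odd}\,d\tau . \tag{11}
$$

**Step 3: Diagonalization.** Gaussian integration by parts gives $L_\tau=\sum_jw_jM_\tau\partial_j$ on the span of the basis below. A bound on this dense span suffices, by Fatou's lemma and the $L^2$ continuity of $f\mapsto L_\tau f(w)$. By complex conjugation, we may assume $\tau>0$.

Define $r_j\in(0,1)$ by $r_j/(1-r_j^2)=\tau a_j$, and set $z_j=ir_j$ and $\kappa_j=(1+r_j^2)/(1-r_j^2)$. Multiplication by the square root of the Gaussian density identifies Gaussian $L^2$ with Lebesgue $L^2$. The $j$th factor of $M_\tau$ then has kernel

$$
(2\pi)^{-1/2}\exp\big(-(w_j^2+g_j^2)/4+i\tau a_jw_jg_j\big).
$$

Use the Hermite functions with ground state proportional to $e^{-\kappa_jx^2/4}$. Their lowering operator is $c_j=\sqrt{\kappa_j}\,x/2+\kappa_j^{-1/2}d/dx$. Mehler's formula says that this kernel has eigenvalue $\sqrt{1-r_j^2}\,z_j^{k}$ on the $k$th function. Hence $M_\tau=m_\tau\mathsf D$, where $m_\tau=\prod_j(1-r_j^2)^{1/2}$ and $\mathsf D$ is diagonal with entries $\prod_jz_j^{k_j}$.

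In this basis,

$$
w_j=\frac{c_j+c_j^*}{\sqrt{\kappa_j}},\qquad
\partial_j=\frac d{dx}+\frac x2=\frac{\kappa_j+1}{2\sqrt{\kappa_j}}(c_j+z_j^2c_j^*).
$$

Using $c_j\mathsf D=z_j\mathsf Dc_j$ and $\mathsf Dc_j^*=z_jc_j^*\mathsf D$, we find

$$
L_\tau=m_\tau\sum_j\frac{c_j^*\mathsf Dc_j+z_j\mathsf Dc_j^2+z_j^3c_jc_j^*\mathsf D+z_j^3(c_j^*)^2\mathsf D}{1+r_j^2}. \tag{12}
$$

**Step 4: Bounding the four sums.** Let $r=\max r_j$, and note that $\sum r_j^2\le\tau^2$. On the subspace of total degree $k$, Cauchy–Schwarz gives $\|\sum v_jc_j^2\|\le k\|v\|_2$. By taking adjoints, $\|\sum v_j(c_j^*)^2\|\le(k+2)\|v\|_2$ there. On odd degree $k$, the four sums in (12) thus have norms at most

$$
kr^{k-1},\qquad \tau kr^{k-2}\mathbf 1\{k\ge3\},\qquad (k+\tau^2)r^k,\qquad\tau(k+2)r^k .
$$

Each sum sends distinct degrees to orthogonal subspaces, so its norm is bounded by the supremum over $k$. We have $kr^{k-1}\le1/(1-r)$ and $r/(1-r)\le2\tau\eta$. It follows that

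$$
\|L_\tau\|_{\rm odd}\le m_\tau\big[1+2\tau\eta\,(2+6\tau+\tau^2)\big].
$$

Also, $1+4\tau^2a_j^2=\kappa_j^2\le(1-r_j^2)^{-4}$. By (9),

$$
m_\tau\le(1+4\tau^2\eta^2)^{-1/(8\eta^2)}.
$$

The integral of the right side over $\mathbb R$ is a beta integral equal to $\sqrt{2\pi}\,(1+O(\eta^2))$. Its first three absolute moments are bounded uniformly for $\eta\le1/5$. The right side of (11) is therefore at most $(1+C\eta)/\sqrt{2\pi}$.

**Step 5: Conclusion.** We may assume $\mathbb E\psi_w<\infty$. Hölder's inequality with four factors gives

$$
1\le\mathbb E\psi_w\cdot\mathbb E\frac q{\|Aw\|^2\psi_w}\cdot\mathbb E\frac1q\cdot\mathbb E\|Aw\|^2 .
$$

The last factor is one. By (10) and (11),

$$
\mathbb E\psi_w\ge\frac{1-2\eta^2}{1+C\eta}\;2\sqrt{2/\pi}\,\operatorname{tr}A. \qquad∎
$$

## F Proof of Theorem 5

Put $Z=T_\omega(X)$. Its coordinates are independent and symmetric. Zhang et al. show by Poisson summation that their density is the arcsine density times

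$$
1+2\sum_{l\ge1}e^{-2l^2\omega^2}\cos(2l\arcsin z).
$$

For $\omega\ge1$, this factor lies in $[\frac12,\frac32]$. The coordinate density is thus uniformly bounded in $L^{3/2}$. As they observe, Young's inequality then gives $w\cdot Z$ a continuous density whenever $w$ has three nonzero coordinates.

**Step 1: Dimension three.** The vector $\omega X$ modulo $2\pi$ has a positive continuous density on the torus. Remove from $S^2$ the circles $w_i=0$ and $w_1\pm w_2\pm w_3=0$. For the remaining $w$, zero is a regular value of $v\mapsto\sum w_i\sin v_i$.

Cover these tasks by countably many open sets whose closures avoid the removed circles. Each gives a smooth family with $J\le2$, and hence a map $\phi_j$ from Theorem 1. The direct sum $\bigoplus_{j\ge1}2^{-j}\phi_j$ has zero boundary mass for almost every task.

**Step 2: The upper bound for $d\ge4$.** Let $S=\mathbb E\|Z\|^2$, which is of order $d$, and let $N=\|Z\|^2/S$. The AM–GM and Lyapunov inequalities give

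$$
\mathbb E[d/\|Z\|^2]\le(\mathbb E|Z_1|^{-2/d})^d\le(\mathbb E|Z_1|^{-1/2})^4\le C.
$$

Since $\operatorname{Var}N=O(1/d)$ and $|N^{-1/2}-1|\le|N-1|N^{-1/2}$, we get $\mathbb EN^{-1/2}=1+O(d^{-1/2})$. Fatou's lemma and the bound $p_d\le p_d(0)$ now give

$$
\psi^{\rm osc}\le\psi_d\,\mathbb EN^{-1/2}\le(1+Cd^{-1/2})\,\psi_d. \tag{13}
$$

**Step 3: A lower bound for each $d\ge4$.** Reweight $P$ by a function of $Z$ to obtain a law $P'$ under which $Z$ is uniform on the unit ball. Then $P\ge c_dP'$, with $c_d>0$ independent of $\omega$.

Multiplying a valid representation and its intercepts by $\sqrt{c_d}$ makes it valid for $P'$, with complexities at most $c_d^{-3/2}\psi_w$. Theorem 3, applied with $V=Z/\|Z\|$, gives $\psi^*\ge c_d^{3/2}\psi_d$. This handles every bounded range of $d$.

**Step 4: A moment bound for $d\ge160$.** Let $X'$ be an independent copy of $X$, with features $Z'$. Put

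$$
\Delta=\|Z\|^2\|Z'\|^2-(Z\cdot Z')^2=\sum_{i<j}D_{ij}^2,\qquad D_{ij}=Z_iZ_j'-Z_jZ_i'.
$$

Hölder's inequality gives $\sup_c\mathbb E|Z_1-c|^{-1/4}\le C$. Conditioning on the other variables then gives $\mathbb E|D_{12}|^{-1/4}\le C$.

The quantity $\Delta/\binom d2$ is the average, over all choices of 80 disjoint pairs, of the mean of $D_{ij}^2$ on those pairs. Convexity, AM–GM, and independence yield

$$
\mathbb E\Big[\Big(\Delta\Big/\tbinom d2\Big)^{-10}\Big]\le(\mathbb E|D_{12}|^{-1/4})^{80}\le C. \tag{14}
$$

Since $\Delta\le d\|Z\|^2$, this also bounds $\mathbb EN^{-10}$. Together with $\operatorname{Var}N=O(1/d)$, it gives $\mathbb EN^{-2}=1+O(d^{-1/2})$.

**Step 5: The strip operator.** Take $w$ standard Gaussian, and let

$$
K_h\phi(w)=\mathbb E[\operatorname{sgn}(w\cdot Z)\mathbf 1\{|w\cdot Z|\le h\}\,\phi(X)].
$$

Then $\mathbb E_w\|K_h\phi\|^2=\mathbb E[\langle\phi(X),\phi(X')\rangle H_h]$, where the bivariate Gaussian density gives

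$$
H_h=\frac2{\pi\sqrt\Delta}\int_0^h\!\!\int_0^h e^{-(\|Z'\|^2a^2+\|Z\|^2b^2)/(2\Delta)}\sinh\frac{(Z\cdot Z')ab}\Delta\,da\,db .
$$

Thus $h^{-4}H_h\to H=(Z\cdot Z')/(2\pi\Delta^{3/2})$. The inequality $|\sinh v|\le|v|e^{|v|}$ gives $|h^{-4}H_h|\le|H|$, which is square integrable by (14). Moreover,

$$
\left|2\pi H-\frac{Z\cdot Z'}{\|Z\|^3\|Z'\|^3}\right|\le\frac32\,\frac{|Z\cdot Z'|^3}{\Delta^{5/2}} .
$$

By coordinate symmetry, the subtracted kernel has operator norm $\mathbb E\|Z\|^{-4}/d$. By (14) and $\mathbb E|Z\cdot Z'|^{12}=O(d^6)$, the right side has Hilbert–Schmidt norm $O(d^{-7/2})$. Therefore

$$
\lim_{h\to0}h^{-4}\,\mathbb E_w\|K_h\phi\|^2\le\frac{1+O(d^{-1/2})}{2\pi dS^2}. \tag{15}
$$

**Step 6: Conclusion.** Let $m(w)=\lim_{h\to0}P(|w\cdot Z|\le h)/h$. The second moments of these ratios are at most $\frac2\pi\mathbb E\Delta^{-1/2}$, so the ratios are uniformly integrable. Hence

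$$
\mathbb Em=\sqrt{2/\pi}\,\mathbb E\|Z\|^{-1}\ge\sqrt{2/(\pi S)}.
$$

For valid probes the intercept cancels by symmetry, so $\mathbb E[|s_w|;|w\cdot Z|\le h]\le\|K_h\phi(w)\|$. By Lemma 1 and Fatou's lemma, $\mathbb E[(m^2/\psi_w)^2]$ is at most the right side of (15). Cauchy–Schwarz now gives

$$
\mathbb E\psi_w\ge\frac{(\mathbb Em)^2}{\mathbb E[m^2/\psi_w]}\ge(1-O(d^{-1/2}))\,2\sqrt{2d/\pi}.
$$

Together with (13) and Step 3, this proves the theorem. ∎
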